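# An exact resolution limit for the envelope dimension in normal multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted envelope estimation is justified, for a fixed number $r$ of responses, by showing that the weights concentrate on the true envelope dimension. We study how large that dimension can be before all rotation-invariant weights confuse it with a smaller one. The resolvable dimension of a normal regression is the smallest envelope dimension of a single model from which invariant tests cannot reliably separate it. For a fixed number $p$ of predictors and a fixed bound $\kappa>1$ on the condition number, its maximum over all $r$ and all signal strengths has exact order $(n\log n)^{1/2}$. We also find an exact constant. Suppose that the error eigenvalues are the quantiles of a continuous positive density $f$ on a compact interval in $(0,\infty)$, that the signal is not small and is spread evenly over the eigenvectors, and that $n^{1/2+c}\le r\le n^{1-c}$ for some $c>0$. Then the resolvable dimension is asymptotic to
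$$\frac{p\,n\log r}{4\pi^2r}\int\frac{d\lambda}{\lambda^2f(\lambda)}.$$
It falls as responses are added, even when the true dimension is $r$.

*Keywords*: Dimension Reduction; Envelope Models; Lower Bounds; Model Selection; Moment Matching.

## 1 Introduction

Consider $n$ independent observations from the regression
$$Y=\alpha+\beta X+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),\tag{1}$$
with $Y\in\mathbb R^r$, fixed centered predictors $X\in\mathbb R^p$, and $\Sigma>0$. The envelope model of Cook, Li and Chiaromonte (2010) places the columns of $\beta$ in a reducing subspace of $\Sigma$ of unknown dimension $u$. Eck and Cook (2017) averaged the envelope estimators of all dimensions with weights built from the Bayesian Information Criterion (BIC). Their bootstrap theorem rests on two facts that hold at a fixed parameter: the weight above $u$ vanishes polynomially in $n$, and the weight below $u$ vanishes exponentially.

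In this article, we ask how far these two facts can be extended when $u$ and $r$ are large, allowing any weights that are invariant under rotation of the responses. With $p$ fixed and bounded condition number, we show that every regression is nearly indistinguishable from an envelope model of dimension $O\{(n\log n)^{1/2}\}$, and that this order is optimal. For regular spectra, evenly spread signals and $n^{1/2+c}\le r\le n^{1-c}$, we find the smallest such dimension up to a factor $1+o(1)$.

Zhang and Mai (2018) proved consistency of BIC-type selection in fixed dimensions, Schott (2013) studied the likelihood ratio test for $u$, and Kwon and Zou (2023) let $p$ grow with $r$ fixed. These papers do not give limits that apply to all selection rules. Our question is modelled on the statistical degree of Polyanskiy and Wu (2020), who observed by moment matching that a subgaussian normal mixture is indistinguishable from one with $O(\log n)$ components. The closest technical work is that of Kong and Valiant (2017, 2018). They estimated spectral moments by U-statistics and gave lower bounds for sample sizes sublinear in the dimension. We use the same kind of U-statistic. Their error bound at degree $k$ carries a factor $k^{O(k)}$, whereas we need degrees polynomial in $n$ and the exact exponential growth of the variance.

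## 2 The Envelope Model

Write $\theta=(\beta,\Sigma)$, $\mathcal B=\mathrm{span}(\beta)$ and $d=\dim(\mathcal B)\ge1$. The envelope is the smallest reducing subspace of $\Sigma$ containing $\mathcal B$. It is the direct sum of the spaces $\mathcal P_\lambda\mathcal B$, where the $\mathcal P_\lambda$ are the eigenprojections of $\Sigma$ (Cook, Li and Chiaromonte, 2010). Its dimension is therefore
$$u(\theta)=\sum_\lambda\mathrm{rank}(\beta^T\mathcal P_\lambda\beta).\tag{2}$$
Let $\Omega$ be the restriction of $\Sigma$ to the envelope.

A statistic, possibly randomized, is *invariant* if it is unchanged when each $Y_i$ is replaced by $a+OY_i$ with $O$ orthogonal. It then depends on the responses only through the $n\times n$ matrix of inner products of the vectors $Y_i-\bar Y$. Let $\Delta_n(\theta,\theta')$ be the total variation distance between the laws of this matrix under two parameters. The *resolvable dimension* is
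$$u_n(\theta)=\min\{u(\theta'):\Delta_n(\theta,\theta')\le1/2\}.$$
The minimum is over all parameters of (1) with the same $r$ and the same design. Our asymptotic results are unchanged if $1/2$ is replaced by any fixed number in $(0,1)$.

## 3 Invariant Weighted Estimators

Let $\hat\beta_j$ be the maximum likelihood estimator at dimension $j$, and $b_j$ its BIC value, whose penalty increases by $p\log n$ per dimension. Eck and Cook (2017) use $\hat\beta_w=\sum_jw_j\hat\beta_j$ with $w_j\propto\exp(-b_j)$. These weights are invariant, as are all weights and selection rules computed from the maximized likelihoods.

For any invariant weights that are nonnegative and sum to one, and any $\theta'$ with $u'=u(\theta')<u(\theta)$,
$$E_\theta\sum_{j\le u'}w_j+E_{\theta'}\sum_{j>u'}w_j\ \ge\ 1-\Delta_n(\theta,\theta').\tag{3}$$
This holds because $\sum_{j\le u'}w_j$ is invariant and lies in $[0,1]$. The first term is weight on underfitted models and the second is weight on overfitted models. When $\Delta_n$ is small they cannot both vanish. For weights that are not invariant, (3) holds on average over a uniformly random rotation of the responses.

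The BIC weights also have a ceiling of their own.

**Proposition 1.** *Suppose that $\hat\beta_r\ne0$ and that the least squares residual covariance matrix is nonsingular, with condition number $\hat\kappa$. Put $j_0=p+(pn/\log n)^{1/2}\log\hat\kappa$. Then the BIC weights satisfy $w_j\le n^{-p(j-j_0)}$ for every $j$.*

The next section finds the ceiling that (3) places on all invariant weights. All proofs are in the Supplement.

## 4 Limits for the Resolvable Dimension

**Theorem 1.** *Assume model (1) with $n\ge2$, and let $\Omega$ have condition number at most $\kappa$. There is a covariance matrix $\Sigma'$ such that $\theta'=(\beta,\Sigma')$ satisfies*
$$u(\theta')\le Cd^2\{\log n+(n\log n)^{1/2}\log\kappa\},\qquad \Delta_n(\theta,\theta')\le Cd^{1/2}(1+\log\kappa)n^{-3/2},$$
*where $C$ is an absolute constant.*

Nothing is assumed about $r$, the size of $\beta$, or the immaterial covariance. In particular, a strong signal does not remove the conflict in (3).

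For sharper statements, fix $p$ and let $r$ and $\theta$ depend on $n$. Let $\lambda_1\le\dots\le\lambda_r$ be the eigenvalues of $\Sigma$, and let $\beta_i^T$ be the rows of $\beta$ in the corresponding eigenbasis. We standardize the predictors to have sample covariance $I_p$, which does not affect the envelope. The norm $\|\cdot\|$ is the spectral norm.

*Condition 1.* For a fixed continuous positive density $f$ on $[\lambda_-,\lambda_+]\subset(0,\infty)$, we have $\int_{\lambda_-}^{\lambda_i}f=i/r$.

*Condition 2.* We have $\|\beta\|\ge1$. For some integers $m_n=O(1)+o\{r^2/(n\log n)\}$ and every run of $m_n$ consecutive indices, the eigenvalues of $rm_n^{-1}\|\beta\|^{-2}\sum_{i\in\text{run}}\beta_i\beta_i^T$ lie in a fixed compact subset of $(0,\infty)$.

Define
$$J_n=\min\Big(r,\frac{n\log n}{r}\Big),\qquad K_n=\frac{p\,n\log r}{4\pi^2r}\int_{\lambda_-}^{\lambda_+}\frac{d\lambda}{\lambda^2f(\lambda)}.$$

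**Theorem 2.** *Assume model (1), Condition 1, and $n^c\le r\le n^{1-c}$ for a fixed $c>0$. There are constants $c_1,C_1>0$ with the following properties.*

*(a) For any $\beta$ there is $\theta'=(\beta,\Sigma')$ with $u(\theta')\le C_1J_n$ and $\Delta_n(\theta,\theta')\to0$.*

*(b) Under Condition 2, $\inf\{\Delta_n(\theta,\theta'):u(\theta')\le c_1J_n\}\to1$.*

**Theorem 3.** *Assume model (1), Condition 1, and $n^{1/2+c}\le r\le n^{1-c}$ for a fixed $c>0$. Fix $\epsilon\in(0,1)$.*

*(a) For any $\beta$ there is $\theta'=(\beta,\Sigma')$ with $u(\theta')\le(1+\epsilon)K_n$ for large $n$ and $\Delta_n(\theta,\theta')\to0$.*

*(b) Under Condition 2, $\inf\{\Delta_n(\theta,\theta'):u(\theta')\le(1-\epsilon)K_n\}\to1$.*

*Hence $u_n(\theta)/K_n\to1$ under both conditions.*

The competing parameter in the two parts (b) is unrestricted apart from its envelope dimension.

The following heuristic explains the constant. By (2), $u$ counts the atoms, with their ranks, of the measure $\sum_i\beta_i\beta_i^T\delta_{\lambda_i}$. Sample eigenvectors mix population eigenvectors according to a Cauchy profile (Ledoit and Péché, 2011), here of half-width
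$$\gamma(\lambda)=\pi\lambda^2f(\lambda)\,r/n.\tag{4}$$
Frequency $t$ of the measure is thus damped by $e^{-\gamma t}$, and it is observed with noise of order $r^{-1/2}$. Only frequencies below $(\log r)/(2\gamma)$ are visible. Matching them takes $p(\log r)/(4\pi\gamma)$ dimensions per unit length, and the integral of this quantity is $K_n$.

## 5 Examples

*Example 1:* Fix $p$ and $\kappa>1$. Let $f$ be uniform on $[1,\kappa]$, and let the vectors $(r/p)^{1/2}\beta_i$ cycle through the standard basis of $\mathbb R^p$. Both conditions hold, with $m_n=p$, and $u(\theta)=r$. Take $r=\lceil(n\log n)^{1/2}\rceil$. Theorems 1 and 2 give
$$\sup u_n(\theta)\asymp(n\log n)^{1/2},$$
where the supremum is over all $r$ and all $\theta$ for which $\Sigma$ has condition number at most $\kappa$. In this example $\hat\kappa\to\kappa$ in probability. By Proposition 1, the BIC weights concentrate on dimensions smaller than $u_n(\theta)$ by at least a factor of order $\log n$.

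*Example 2:* Let $p=1$, $\Sigma=\mathrm{diag}(1+i/r)$ and $\beta=r^{-1/2}1_r$. Again $u(\theta)=r$, so there is no immaterial part. In the range of Theorem 3,
$$u_n(\theta)\sim\frac{n\log r}{8\pi^2r}.$$
With $r\sim n^{3/4}$, this regression is asymptotically indistinguishable, by invariant statistics, from an envelope model of dimension $\{1+o(1)\}3n^{1/4}(\log n)/(32\pi^2)$.

*Example 3:* Let $\lambda_i=\kappa^{i/r}$, and draw $\beta$ once with independent $N(0,4/r)$ entries. In the range of Theorem 3, Condition 2 holds with $m_n=\lceil\log^2n\rceil$ and probability tending to one. The integral in $K_n$ equals $(\log\kappa)^2$. By the Cauchy–Schwarz inequality, this is its smallest value over densities on $[1,\kappa]$.

## 6 Discussion

Our constructions keep $\beta$ fixed and nearly preserve the joint law of $(\mathbb E\mathbb E^T,\mathbb E\beta)$, where $\mathbb E$ is the $n\times r$ error matrix. So the error norm of any estimator of $\beta$ that is translation invariant and rotation equivariant has nearly the same law under $\theta$ and $\theta'$. In Example 2, the small envelope of $\theta'$ gives such an estimator no advantage in distribution over a regression with no immaterial part.

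The results limit the concentration of weights on which Eck and Cook (2017) rely. They do not contradict a fixed-parameter theorem, and they do not assert that $\hat\beta_w-\hat\beta_u$ is large.

The tests in Theorems 2(b) and 3(b) depend on $\theta'$. They show that our models have the smallest possible dimension, in order and in leading constant respectively. They do not supply one weighting scheme that works against all $\theta'$ at once. That problem, the constant when $r\asymp(n\log n)^{1/2}$, and non-normal errors are not settled here.

## 7 Supplementary material

The Supplement below proves Proposition 1 and Theorems 1–3.

## Supplement

We write $(m)_k=m(m-1)\cdots(m-k+1)$, and $\|\cdot\|_1$ for the nuclear norm. The Hellinger distance is $H=\|(dP)^{1/2}-(dQ)^{1/2}\|_2$, which bounds total variation from above.

### S1 Proof of Proposition 1

We use the banding device from the Weyl–von Neumann theorem. Let $S$ be the residual covariance matrix and $L=\log\hat\kappa$. Split the log-spectrum of $S$ into $N$ bands of length $L/N$. Let $U$ be an orthonormal basis for the sum of the projections of $\mathrm{span}(\hat\beta_r)$ onto the bands. It has $j_1\le pN$ columns and its span contains that of $\hat\beta_r$. Its deviance from the full model is therefore $n\log|U^TSU|+n\log|U^TS^{-1}U|$.

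The matrix Kantorovich inequality (Marshall and Olkin, 1990) states that $U^TS^{-1}U\le\cosh^2(\delta/2)(U^TSU)^{-1}$ when $U^TU=I$ and $S$ has condition number at most $e^\delta$. Applied within each band, it bounds the deviance by $npL^2/(4N)$. Thus
$$\log w_j\le b_{j_1}-b_j\le npL^2/(4N)-p(j-pN)\log n.$$
Take $N=1+\lfloor(L/2)\{n/(p\log n)\}^{1/2}\rfloor$. ∎

### S2 A moment inequality

The same inequality drives the constructions and the tests. Let $M_a=g_ag_a^T-I$, where the $g_a$ are independent standard normal vectors. For a set $A$ of $k\ge1$ indices and a complex diagonal matrix $D$, let $T_A(D)$ be the average of $DM_{a_1}D\cdots M_{a_k}D$ over all orderings of $A$. Entries of $T_A$ and $T_{A'}$ are uncorrelated when $A\ne A'$.

**Lemma 1.** *Let $D,D'$ be diagonal with $\mathrm{tr}|DD'|\le B_1$ and $\|D\|^2,\|D'\|^2\le B_2$, where $|DD'|$ is the entrywise modulus. For complex vectors $x,y$,*
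$$\Big|E\big\{x^TT_A(D)y\ \overline{x^TT_A(D')y}\big\}\Big|\le\frac3{k!}(B_1+2kB_2)^{k-1}(x^*|DD'|x)(y^*|DD'|y).$$

*Proof.* By symmetry, fix the order $1,\dots,k$ in the first factor. Introduce points $a^-,a^+$ for the two indices of $M_a$, and two end points $e,e'$. The first factor defines the perfect matching $\{e1^-,1^+2^-,\dots,k^+e'\}$, whose edges carry $D$.

We have $E(M_{ij}M_{i'j'})=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}$. An ordering of the second factor, with a choice of one of these two terms for each $a$, defines a second perfect matching, whose edges carry $\bar D'$. Different choices give different matchings.

Cut the union of the two matchings at $e$ and $e'$. This leaves two alternating paths and some number $v$ of alternating cycles. The summation index is constant on each of them. Each contains edges of both kinds, since neither matching joins $e$ to $e'$. By Cauchy–Schwarz, the term has modulus at most
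$$B_1^vB_2^{k-1-v}(x^*|DD'|x)(y^*|DD'|y).$$

Finally, the sum of $t^v$ over all possible second matchings is $3\prod_{j=2}^k(t+2j)$. To see this, start with the two end edges of the first matching, whose four points have three matchings. When $j$ edges are present, the next edge either forms its own cycle or is spliced into the second matching in one of $2j$ ways. Put $t=B_1/B_2$. ∎

### S3 Moving the signal between eigenvalues

In S3–S5, $\beta$ is unchanged and we compare laws of $(\mathbb E\mathbb E^T,\mathbb E\beta)$. Their distance bounds $\Delta_n$. Orthogonal reducing subspaces of $\Sigma$ contribute independent summands to this pair. We may therefore change $\Sigma$ on each subspace separately, and add either total variation distances or squared Hellinger distances.

*Conditioning.* Take a reducing subspace on which, after rescaling, the eigenvalues lie in $[1,1+\delta]$ with $\delta\le1$. Choose orthonormal coordinates whose first group, of size at most $d$, spans the projection of $\mathcal B$. Choose the other coordinates so that $\Lambda=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}$ is diagonal. Since $\Lambda^{-1}$ is a principal submatrix of $\Sigma^{-1}$, its diagonal entries $\lambda_i$ interlace the original eigenvalues.

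Let $\Xi=\Sigma_{21}\Sigma_{11}^{-1}$ have rows $\xi_i^T$, and let $V$ be the first group of columns of $\mathbb E$. Given $V$, the remaining columns are independent with
$$W_i\sim N(v_i,\lambda_iI_n),\qquad v_i=V\xi_i.\tag{5}$$
The contribution of the subspace is a function of $V$ and $\sum W_iW_i^T$. Any new choice of $\Xi$ defines a positive definite covariance matrix. Coordinates with $\xi_i=0$ are then eigenvectors orthogonal to the envelope.

Put $\tau=\sum\|v_i\|^2$. Because $\|\Sigma_{21}\|\le\delta/2$,
$$\tau\text{ is stochastically at most }(\delta^2/4)\chi^2_{nd}.\tag{6}$$
The size of $\beta$ no longer appears.

*Scores.* Consider independent vectors $W_i\sim N\{\omega_i(s)^{1/2}v_i,\lambda_iI_n\}$ and *auxiliary* vectors $W_a\sim N(0,\lambda_aI_n)$, with all variances at least one. The functions $\omega_i$ are affine on $[0,1]$ and positive on $(0,1)$. Let $G$ be the sum of $WW^T$ over all these vectors. For symmetric $\Theta\ge0$ and $\mathrm{Re}\,z>0$, put
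$$\phi_s(\Theta)=E_se^{-\mathrm{tr}(\Theta G)/2},\qquad F(z)=\Theta(I+z\Theta)^{-1},\qquad F_a=F(\lambda_a).$$
For a function $\Psi$ of $\Theta$, let $\|\Psi\|_s$ be the infimum of $(E_s|U|^2)^{1/2}$ over variables $U$ satisfying
$$E_s\{Ue^{-\mathrm{tr}(\Theta G)/2}\}=\phi_s(\Theta)\Psi(\Theta)\quad\text{for all }\Theta\ge0.$$
For an expression $P=\sum_{l\ge1}\sum\vartheta(a_1,\dots,a_l)F_{a_1}\cdots F_{a_l}$, with inner sums over distinct auxiliary indices, put
$$[P]^2=\sum_l(n+2l)^{l-1}\sum|\vartheta(a_1,\dots,a_l)|^2.$$

**Lemma 2.** *(a) The laws of $G$ at $s=0$ and $s=1$ satisfy*
$$H\le\frac14\int_0^1\Big\|\sum_i\dot\omega_iv_i^TF(\lambda_i)v_i\Big\|_s\,ds.$$

*(b) For any complex matrix $N$, $\|\mathrm{tr}(NP)\|_s\le3^{1/2}\|N\|_1[P]$.*

*(c) If $\sum_i\omega_i(s)\|v_i\|^2\le\tau$ at $s=0$ and $s=1$, then*
$$\Big\|\sum_i\dot\omega_iv_i^TF(\lambda_i)P_iv_i\Big\|_s^2\le\frac{3n\tau}{s(1-s)}\max_i[P_i]^2.$$

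*Proof.* The normal Laplace transform gives $\partial_s\log\phi_s=-\frac12\sum_i\dot\omega_iv_i^TF(\lambda_i)v_i$. If $U$ represents this function, uniqueness of Laplace transforms shows that $E_s(U\mid G)$ is the score of $G$. The Hellinger distance is at most half the integral of the $L^2$ norm of the score. This proves (a).

Let $g_i,g_a$ be the standardized vectors. They stay independent under the law tilted by $e^{-\mathrm{tr}(\Theta G)/2}$, and their tilted moments are
$$E(-M_a/\lambda_a)=F_a,\qquad E(g_i)=-(\lambda_i\omega_i)^{1/2}F(\lambda_i)v_i.$$
Obtain a random matrix $T(P)$ from $P$ by replacing $\prod_{a\in A}F_a$ with $T_A(I)\prod_{a\in A}(-1/\lambda_a)$. Its tilted mean is $P$. Lemma 1, with Cauchy–Schwarz over the orderings of each $A$, gives
$$E_s|x^TT(P)y|^2\le3\|x\|^2\|y\|^2[P]^2.$$
A singular value decomposition of $N$ now gives (b).

For (c), use $U=-\sum_i\dot\omega_i(\lambda_i\omega_i)^{-1/2}g_i^TT(P_i)v_i$. Its summands are uncorrelated, and $\dot\omega_i^2/\omega_i(s)\le\omega_i(0)/(1-s)+\omega_i(1)/s$. ∎

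*Interpolation.* For a tuple $A=(a_1,\dots,a_k)$ of distinct auxiliary indices, put
$$R_A(z)=\prod_{a\in A}(\lambda_a-z)F_a,\qquad P_A(z)=\sum_{l=1}^kR_{(a_1,\dots,a_{l-1})}(z)F_{a_l}.$$
Iterating $F(z)=F_a+(\lambda_a-z)F(z)F_a$ gives Newton's formula
$$F(z)=P_A(z)+F(z)R_A(z).\tag{7}$$
The polynomial $P_A$ has degree less than $k$ and does not depend on the order of $A$.

### S4 Proofs of Theorems 1 and 2(a)

**Lemma 3.** *In the setting of (5), suppose that the subspace has dimension at least $250d(n\delta^2+k)$, where $1\le k\le n$. We can change $\Xi$ so that it has at most $kd(d+1)$ nonzero rows, at a total variation cost of at most $2\{1+\delta(nd)^{1/2}\}e^{-k}$. The covariance matrix changes by at most $2\delta$ in norm.*

*Proof.* Split the indices $i$ into two halves as evenly as possible. By Carathéodory's theorem for cones, each half has multipliers $\omega_i\ge0$, at most $kd(d+1)/2$ of them nonzero, such that
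$$\sum_i(\omega_i-1)\lambda_i^l\xi_i\xi_i^T=0\qquad(l=0,\dots,k-1).\tag{8}$$
Replace $\xi_i$ by $\omega_i^{1/2}\xi_i$. This preserves $\Xi^T\Xi$ and $\tau$. The off-diagonal covariance blocks therefore change by at most $\delta$ in norm, and the lower diagonal block by at most $\delta^2/4$.

Change one half at a time, and take auxiliary vectors from the other half as follows. Giving $W_i$ a random sign does not affect $W_iW_i^T$. The resulting density is at least $e^{-\|v_i\|^2/2}$ times that of $N(0,\lambda_iI_n)$. So, given $V$, we can attach independent labels under which each vector is exactly central with probability $e^{-\|v_i\|^2/2}$.

The number $Z$ of noncentral labels satisfies $Ee^Z\le Ee^\tau\le e^{nd\delta^2/2}$, by (6). Each half has at least $124d(n\delta^2+k)$ members. Except with probability $e^{-k}$, there are therefore $m\ge62(n\delta^2+k)$ central vectors. Condition on $V$, the labels and the noncentral vectors of the unchanged half.

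Move the multipliers linearly from $1$ to $\omega_i$. Average (7) over all ordered $k$-tuples of central vectors. By (8), the polynomial part contributes nothing to the function in Lemma 2(a). Since $(m)_k\ge(m/e)^k$, the averaged remainder $R$ satisfies
$$n[R(\lambda_i)]^2\le\frac{(n+2k)^k\delta^{2k}}{(m)_k}\le\Big(\frac{3en\delta^2}{m}\Big)^k\le e^{-2k}.$$
Lemma 2(a) and (c) give $H\le2\tau^{1/2}e^{-k}$. Average using (6), and add the costs for the two halves. ∎

*Proof of Theorem 1.* Take $k=\lceil2\log n\rceil$ and $\delta=(k/n)^{1/2}$. Split the spectrum of $\Omega$ into at most $1+2\delta^{-1}\log\kappa$ bands with endpoint ratio $1+\delta$. Apply Lemma 3 to the bands of dimension at least $500dk$ and leave the others unchanged. Each band then contributes at most $500d^2k$ to the envelope dimension, and at most $2\{1+(kd)^{1/2}\}n^{-2}$ to the distance. Summing proves the result. ∎

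*Proof of Theorem 2(a).* If $r^2/(n\log n)$ is below a large constant, take $\theta'=\theta$. Otherwise, group the eigenvalues into runs with lengths between $c'r^2/n$ and $2c'r^2/n$. By Condition 1, each run has $\delta=O(c'r/n)$. For a small enough constant $c'$, Lemma 3 applies with $k=\lceil2\log n\rceil$. There are $O(n/r)$ runs, each contributes dimension $O(\log n)$, and the total cost tends to zero. ∎

### S5 Proof of Theorem 3(a)

Fix $\epsilon<1/10$. It suffices to reach dimension $(1+6\epsilon)K_n$. Let $\ell$ be a large constant depending on $\epsilon$, $p$ and $f$.

*Step 1: blocks.* First apply the construction for Theorem 2(a). Call the coordinates with $\xi_i=0$ auxiliary, and call the eigenvalues on their orthogonal complement active.

By interlacing, the auxiliary count in any interval of length $O(r/n)$ differs from the original eigenvalue count by $O(\log n)$. By the norm bound in Lemma 3, an interval of length $tr/n$ with $t\ge1$ contains at most $Ct\log n$ active eigenvalues.

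Divide $[\lambda_-,\lambda_+]$ into consecutive blocks $[x,x+\ell\gamma(x))$, with $\gamma$ as in (4). Their number is asymptotic to $\ell^{-1}\int d\lambda/\gamma(\lambda)$. Only $O(\log n)$ active eigenvalues lie outside them.

Rescale a block to $[1,1+\ell\gamma)$, where $\gamma$ now denotes $\gamma(x)/x$. A subinterval $I$ then contains
$$\{1+o(1)\}(n\gamma/\pi)|I|+O(\log n)\tag{9}$$
auxiliary eigenvalues. Note that $n\gamma^2\asymp r^2/n\ge n^{2c}$.

The *core* is the block with a piece of length $\ell^{1/2}\gamma$ removed from each end. Leave the active eigenvalues outside the core unchanged. Apply the conditioning (5) to the active eigenspace of the core, obtaining $V$, $\Lambda$ and $\Xi$. By (6), $E\tau^2=O(n^2\gamma^4)$.

*Step 2: quadrature.* Put $\eta=(1-\epsilon)\gamma$. Let $\mathcal R$ be the rectangle with $|\mathrm{Im}\,z|\le\eta$ whose real range $[x_-,x_+]$ extends the core by $3\gamma$ at each end. Take
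$$m=\lceil(1+4\epsilon)\ell(\log r)/(8\pi)\rceil$$
points $\zeta_l$ with imaginary part $2\eta$ and real parts equally spaced across the block. Put
$$Q(x)=\{(x-x_-)(x-x_+)\}^{\lceil\log r\rceil}\prod_l(x-\zeta_l)(x-\bar\zeta_l).$$

We use the standard exactness property of rational Krylov spaces; see Güttel (2013). Let $U$ be an orthonormal basis for the span of the columns of $\Lambda^jQ(\Lambda)^{-1}\Xi$, $0\le j\le\deg Q$. Choose it so that $\Lambda'=U^T\Lambda U$ is diagonal, and put $\Xi'=U^T\Xi$. The entries of $\Lambda'$ lie in the core, and there are at most $p(\deg Q+1)$ of them.

Induction on the degree gives $P(\Lambda)Q(\Lambda)^{-1}\Xi=UP(\Lambda')U^TQ(\Lambda)^{-1}\Xi$ for $\deg P\le\deg Q$. The case $P=Q$ shows that $U^TQ(\Lambda)^{-1}\Xi=Q(\Lambda')^{-1}\Xi'$. Multiplying two such identities gives
$$\Xi^T\psi(\Lambda)\Xi=\Xi'^T\psi(\Lambda')\Xi'\quad\text{for }\psi=P/Q^2,\ \deg P\le2\deg Q.\tag{10}$$
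In particular $\Xi'$ gives the same $\tau$. Define
$$N(z)=V\{\Xi'^T(z-\Lambda')^{-1}\Xi'-\Xi^T(z-\Lambda)^{-1}\Xi\}V^T.$$
We claim that
$$\|N(z)\|_1\le2\tau\eta^{-1}r^{-1/2-\epsilon}\qquad(z\in\partial\mathcal R).\tag{11}$$

Apply (10) to $\psi(x)=\{1-B(z)/B(x)\}/(z-x)$, with $B$ chosen below. It is enough that $|B(z)/B(x)|\le r^{-1/2-\epsilon}$ for $x$ in the core. On the vertical sides, $B(x)=(x-x_\pm)^{\lceil\log r\rceil}$ gives the bound $3^{-\log r}\le1/r$.

On the upper side take $B(x)=\prod_l\{(x-\zeta_l)/(x-\bar\zeta_l)\}^2$, which has modulus one on the real line. Since
$$\int_{-\infty}^{\infty}\log\frac{t^2+9\eta^2}{t^2+\eta^2}\,dt=4\pi\eta,$$
comparison of a sum with this integral gives, for large $\ell$ and $n$,
$$-\log|B(z)|\ge\{1-O(\ell^{-1/2})\}\frac{4\pi\eta m}{\ell\gamma}-O(1)\ge(\tfrac12+\epsilon)\log r.$$
The lower side follows by conjugation. This proves (11).

*Step 3: placing the new eigenvalues.* We arrange for each entry $\lambda'$ of $\Lambda'$ to be an auxiliary eigenvalue. Fix an integer $k_0$ and put $\sigma=(\log n)^3/r$. By (9), we can choose auxiliary eigenvalues $y_j=\lambda'+j\sigma+o(\sigma)$, $0\le j<k_0$, using disjoint sets for the $O(\log n)$ entries.

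Let $P(x)=\prod_j(x-y_j)$. For large $n$, the polynomial $P-P(\lambda')$ has $k_0$ real roots, each within $o(\sigma)$ of some $y_j$, and one root is $\lambda'$. Replace the $y_j$ by these roots. All symmetric polynomials of degree below $k_0$ are preserved.

The law of $\sum_jy_jg_jg_j^T$ extends to a symmetric, holomorphic, measure-valued function of $(y_j)$. Its total mass in absolute value is at most $\prod_j(|y_j|/\mathrm{Re}\,y_j)^{n/2}$, which is bounded when all $|y_j-\lambda'|\le n^{-1/2}$. The Taylor terms of degree below $k_0$ about $(\lambda',\dots,\lambda')$ agree at the old and new values. By Cauchy's estimate, the replacement costs $O\{(n^{1/2}\sigma)^{k_0}\}$. This is $O(n^{-2})$ for large fixed $k_0$, so the total over all entries and blocks is $o(1)$. The remaining auxiliary eigenvalues still satisfy (9).

Now move the signal. Give the old rows $\xi_i$ the multiplier $\omega_i(s)=1-s$. Give the newly placed coordinates the rows $\xi_i'$ with multiplier $s$. From here on, $i$ ranges over both groups.

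*Step 4: interpolation in discs of radius nearly $\gamma$.* For $x\in[x_-,x_+]$, define probabilities $q_a\propto\{(\lambda_a-x)^2+\gamma^2\}^{-1}$ on the remaining auxiliary indices of the block. By (9), $\max q_a=O\{1/(n\gamma^2)\}$. Also
$$\frac\gamma\pi\int_{-\infty}^{\infty}\frac{|t+x-z|^2}{(t^2+\gamma^2)^2}\,dt=\frac12\Big(1+\frac{|z-x|^2}{\gamma^2}\Big).$$
Restricting to the block lowers the normalizing constant of $q$ by a fraction $O(\ell^{-1/2})$. Put $k=\lceil\log^2n\rceil$. For large $\ell$ and $n$, there is therefore a constant $\rho<1$ such that
$$(n+4k)\sum_aq_a^2|\lambda_a-z|^2\le\rho\qquad\text{when }|z-x|\le(1-\epsilon/2)\gamma.\tag{12}$$

Let $A$ list the first $k$ distinct values in a sequence of independent draws from $q$. Let $P_x$ and $R_x$ be the averages of $P_A$ and $R_A$. Fix a set of at most $k$ indices, and $l\le k$. The probability that the first $l$ distinct draws outside that set are $a_1,\dots,a_l$ is at most
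$$(1-2k\max q_a)^{-k}q_{a_1}\cdots q_{a_l}\le2q_{a_1}\cdots q_{a_l}.\tag{13}$$
Hence, in the disc of (12),
$$[P_x(z)]^2\le\frac{4\sum_aq_a^2}{1-\rho}=O\Big(\frac1{n\gamma^2}\Big),\qquad [R_x(z)]^2\le4\rho^k.\tag{14}$$

We also need to compare neighbouring discs. Formula (7) gives $P_{A\cup A'}-P_A=R_AP_{A'\setminus A}$, and so
$$P_A-P_{A'}=R_{A'}P_{A\setminus A'}-R_AP_{A'\setminus A}.$$
No index is repeated in any product on the right. Average over independent $A$ and $A'$ drawn for centres $x$ and $x'$. By (12) and (13), for $z$ in both discs the difference has an expression with
$$[P_x(z)-P_{x'}(z)]^2=O(\rho^k).\tag{15}$$

*Step 5: the distance.* Cut $\mathcal R$ into $O(1)$ vertical slabs of width at most $\epsilon\gamma$. Keep the cuts at distance at least $n^{-2}$ from the $O(\log n)$ values $\lambda_i$. Each slab lies in the disc (12) about its own centre. Let $x(i)$ be the centre of the slab containing $\lambda_i$. By (7) and the residue theorem,
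$$\sum_i\dot\omega_iv_i^TF(\lambda_i)v_i=\sum_{\text{slabs}}\frac1{2\pi\mathrm i}\oint\mathrm{tr}\{N(z)P_x(z)\}\,dz+\sum_i\dot\omega_iv_i^TF(\lambda_i)R_{x(i)}(\lambda_i)v_i.$$

On $\partial\mathcal R$, which has length $O(\gamma)$, use Lemma 2(b) with (11) and (14). On the cuts, use (15) and $\|N(z)\|_1\le2n^2\tau$. For the last sum, use Lemma 2(c) and (14). Since $\rho^k$ is smaller than every power of $1/n$, Lemma 2(a) gives, conditionally on $V$,
$$H\le C\tau(n\gamma^2)^{-1/2}r^{-1/2-\epsilon}+(1+\tau)n^{-10}.$$
The squared Hellinger distance for the block is the expectation of $H^2$ over $V$. It is $O(n\gamma^2r^{-1-2\epsilon})$. There are $O(n/r)$ blocks and $\gamma\asymp r/n$, so the total is $O(r^{-2\epsilon})$.

At $s=1$, a block contributes envelope dimension at most
$$p+p(2m+2\lceil\log r\rceil+1)+C\ell^{1/2}\log n\le(1+5\epsilon)\frac{p\,\ell\log r}{4\pi}$$
for large $\ell$, because this $C$ does not depend on $\ell$. Since $K_n=p(4\pi)^{-1}\log r\int d\lambda/\gamma(\lambda)$, summing over blocks completes the proof. ∎

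### S6 The variance of spectral statistics

The data provide $n'=n-p-1$ independent $N(0,\Sigma)$ residual contrasts $Z_a$. They are independent of the least squares estimator $\hat\beta$, whose columns have covariance $\Sigma/n$. In the manner of Kong and Valiant (2017, 2018), estimate $\Sigma^l$ by averaging $Z_{a_1}Z_{a_1}^T\cdots Z_{a_l}Z_{a_l}^T$ over distinct indices.

Let $\varphi\in L^2(\mathbb R)$ have Fourier transform supported in $[-t,t]$, with $t\le n^{2/3}$. We call $t$ its bandwidth. Define the matrix $\hat\varphi$ by substituting these estimates into the Taylor polynomial of $\varphi$ at zero of degree $\lfloor n'/2\rfloor$. The statistics $r^{-1}\mathrm{tr}\,\hat\varphi$ and the entries of $\hat\beta^T\hat\varphi\hat\beta$ are invariant.

In this section, assume that $r=o(n)$, that $\|\beta\|=O(1)$, and that the spectrum of $\Sigma$ lies in a fixed compact subset of $(0,\infty)$. Put
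$$\nu=\sum_i(r^{-1}+\|\beta_i\|^2)\delta_{\lambda_i}.$$
Call $\nu$ *$h$-regular* if $\nu(I)\le C|I|$ for all intervals of length at least $h$, with $C$ fixed. Assume this for some $h$ with $\max(r/n,n^{-1/2})\le h\le1$.

On an interval of length $1/t$, we have $\sup|\varphi|^2\le2t\int|\varphi|^2+2t^{-1}\int|\varphi'|^2$. Summing over such intervals gives
$$\int|\varphi|^2d\nu\le C(1+th)\|\varphi\|_2^2.\tag{16}$$

Write $Z_aZ_a^T=\Sigma+\Sigma^{1/2}M_a\Sigma^{1/2}$ and $D_z=\Sigma(z-\Sigma)^{-1}$, working in the eigenbasis. Expanding the products gives the Hoeffding decomposition
$$\hat\varphi=\varphi(\Sigma)+\sum_{1\le k\le n'/2}\binom{n'}k^{-1}\sum_{|A|=k}\frac1{2\pi\mathrm i}\oint\varphi(z)\Sigma^{-1/2}T_A(D_z)\Sigma^{-1/2}\,dz.\tag{17}$$
This is exact with the Taylor polynomial in place of $\varphi$. On a large fixed circle the two functions differ by at most $e^{-n}\|\varphi\|_2$. By Lemma 1 on that circle, the resulting $L^2$ error in our statistics is $O(e^{-n}\|\varphi\|_2)$, which we omit from now on.

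The means of the statistics are
$$r^{-1}\mathrm{tr}\,\varphi(\Sigma)\quad\text{and}\quad\beta^T\varphi(\Sigma)\beta+n^{-1}\mathrm{tr}\{\Sigma\varphi(\Sigma)\}I_p.\tag{18}$$
The terms of (17) are uncorrelated. Let $V_k$ be the variance contributed by order $k$ to any one of the statistics. Directly, $V_0\le Cn^{-1}\int|\varphi|^2d\nu$.

For $k\ge1$, open the contour into two curves $\mathcal C=\{x\pm\mathrm i\eta g(x):x\in\mathbb R\}$. Here $h\le\eta=O(1)$, and $g$ is a fixed Lipschitz function bounded away from zero and infinity. We claim that
$$V_k\le\frac C{n\eta}\left(\frac{\sup_{\mathcal C}\mathrm{tr}|D_z|^2+Ck\eta^{-2}}{n'-k}\right)^{k-1}\int_{\mathcal C}|\varphi|^2|dz|.\tag{19}$$

To prove this, apply Lemma 1 with $x,y$ columns of $\Sigma^{-1/2}\hat\beta$. For the trace, average over $x=y=r^{-1/2}\Sigma^{-1/2}e$, where $e$ is a vector of random signs. Normal fourth moments and regularity give
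$$E\{(x^*|D_zD_{z'}|x)(y^*|D_zD_{z'}|y)\}\le C\left(\int\frac{d\nu(\lambda)}{|z-\lambda||z'-\lambda|}\right)^2\le\frac C{\eta^2}\,\frac{\log^2(2+v)}{(1+v)^2},$$
where $v=|\mathrm{Re}(z-z')|/\eta$. The last expression has integral $O(1/\eta)$ in $z'$. Now use $2|\varphi(z)\varphi(z')|\le|\varphi(z)|^2+|\varphi(z')|^2$ and $(n')_k\ge n'(n'-k)^{k-1}$. This proves (19).

For a first consequence, take $g=1$ and $\eta=C_2\{h+(k/n)^{1/2}\}$. Regularity gives $\mathrm{tr}|D_z|^2\le Cr/\eta$, so the ratio in (19) is at most $e^{-2}$ for large $C_2$. By Plancherel's theorem, the integral is at most $2e^{2t\eta}\|\varphi\|_2^2$. Since $2t\eta\le2C_2th+k+C_2^2t^2/n$,
$$V_k\le\frac C{nh}\,e^{-k}\exp\{C(th+t^2/n)\}\|\varphi\|_2^2\qquad(k\ge0).\tag{20}$$

### S7 Proofs of Theorems 2(b) and 3(b)

Suppose that $\Delta_n(\theta,\theta')$ stays bounded away from one along a subsequence. We bound $u(\theta')$ from below along it. By Chebyshev's inequality, no invariant statistic can have a difference of means that is of larger order than both its standard deviations.

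Put $h_0=(\log n)/J_n$. Then
$$h_0\ge\max\{r/n,\ (\log n/n)^{1/2}\},\qquad m_n/r=O(h_0),\qquad h_0=O(n^{-c/2}).$$

*Step 1: the competitor is regular.* Since $r/n\to0$, the extreme residual eigenvalues estimate their population values with relative error $o_p(1)$. So the spectrum of $\Sigma'$ lies in a fixed compact subset of $(0,\infty)$.

Divide $\hat\beta$, $\beta$ and $\beta'$ by the number $\|\beta\|\ge1$. This only reduces the noise in $\hat\beta$ and the trace term in (18). Comparing the laws of $\|\hat\beta\|$ then gives $\|\beta'\|=O(1)$.

Let $\varphi_{x,h}(\lambda)=h^2\sin^2\{(\lambda-x)/h\}/(\lambda-x)^2$, which has bandwidth $2/h$ and squared norm $O(h)$. Put
$$\Phi_h(\nu)=\sup_xh^{-1}\int\varphi_{x,h}\,d\nu.$$
By Conditions 1 and 2, we can fix $C_3$ so that $\Phi_h(\nu)\le C_3$ for $h_0\le h\le1$, and also $\Phi_1(\nu')\le C_3$.

Suppose that $\Phi_h(\nu')>C_3+1$ for some dyadic $h\in[h_0,1]$, and take the largest such $h$. The bound at $2h$ makes $\nu'$ $h$-regular, with a constant depending only on $C_3$. Consider $r^{-1}\mathrm{tr}\,\hat\varphi+\mathrm{tr}(\hat\beta^T\hat\varphi\hat\beta)$ for a suitable $\varphi=\varphi_{x,h}$. By (18), its means differ by at least $h/2$. By (20), both variances are $O(1/n)=o(h^2)$. This is a contradiction, so $\nu'$ is $h_0$-regular.

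*Step 2: low rank forces a visible difference.* Fix an interval $I\subset[\lambda_-,\lambda_+]$ and $\epsilon\le1/10$. Let $I_1$ and $I_2$ be concentric with $I$, with lengths $(1-\epsilon/2)|I|$ and $(1-\epsilon)|I|$.

Fix a Schwartz probability density of bandwidth one, and rescale it to bandwidth $h_0^{-1/2}$. Let $\chi$ be its convolution with the indicator of $I_1$. Then $\chi\to1$ uniformly near $I_2$. On any strip of height $O(h_0)$, $\chi$ is bounded, and it is $O\{n^{-a}(1+|z|)^{-2}\}$ for every $a$ when $\mathrm{Re}\,z\notin I$.

Let $M\asymp J_n$ be an integer such that $Mm_n/r$ is below a sufficiently small constant. Define the $pM\times pM$ block Toeplitz matrix $\mathcal T=(\mathcal T_{l-l'})$ by
$$\mathcal T_l=\sum_i\chi(\lambda_i)^2e^{2\pi\mathrm il\lambda_i/|I|}\beta_i\beta_i^T,$$
and define $\mathcal T'$ from $\theta'$ in the same way. Let $u'_I$ be the part of the sum (2) for $\theta'$ that comes from $I$. Then $\mathcal T'$ is within $o(1)$ in Frobenius norm of a matrix of rank at most $u_I'$.

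The quadratic form of $\mathcal T$ is $\sum_i\chi(\lambda_i)^2|\beta_i^TP(\lambda_i)|^2$, where $P$ is a $\mathbb C^p$-valued trigonometric polynomial with $M$ frequencies. Apply Condition 2 on each run, and bound the oscillation of $P$ on the run by its derivative. For some $c_2>0$, the form is at least
$$c_2\int_{I_2}\|P\|^2-C(m_n/r)^2\int_I\|P'\|^2\ \ge\ c_2\int_{I_2}\|P\|^2-\frac{c_2}4\int_I\|P\|^2.$$
The form $|I|^{-1}\int_{I\setminus I_2}\|P\|^2$ has trace $\epsilon pM$, so at most $2\epsilon pM$ of its eigenvalues exceed $1/2$. Hence $\mathcal T$ has at least $(1-2\epsilon)pM$ eigenvalues bounded away from zero.

Now suppose that
$$u_I'\le(1-3\epsilon)pM.\tag{21}$$
By the Eckart–Young theorem, $\|\mathcal T-\mathcal T'\|_F^2/M$ is bounded away from zero. So is $\sum_{|l|<M}\|\mathcal T_l-\mathcal T_l'\|_F^2$. There is therefore a function
$$\varphi(z)=\chi(z)^2\sum_{|l|<M}a_le^{2\pi\mathrm ilz/|I|},\qquad\sum|a_l|^2=1,$$
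for which some entry of $\beta^T\varphi(\Sigma)\beta-\beta'^T\varphi(\Sigma')\beta'$ is bounded away from zero.

This function has $\|\varphi\|_2=O(1)$ and bandwidth $t\le2\pi M/|I|+2h_0^{-1/2}$. By (16), the trace term in (18) is $O\{(r/n)(\log n)^{1/2}\}=o(1)$ under both parameters. So (21) is impossible whenever $\sum_kV_k\to0$ under both parameters.

*Step 3: Theorem 2(b).* Take $I=[\lambda_-,\lambda_+]$, $\epsilon=1/10$ and $M=\lfloor c_3J_n\rfloor$. Since $m_nJ_n/r=O(1)$, Step 2 applies for small $c_3$. We have $th_0+t^2/n\le Cc_3\log n$ and $nh_0\ge n^{1/2}$. For small $c_3$, the sum of the bounds (20) therefore tends to zero. Thus $u(\theta')>0.7pM$, which proves Theorem 2(b). ∎

*Step 4: Theorem 3(b).* Now $h_0=r/n$, $nh_0^2\ge n^{2c}$ and $m_nJ_n/r\to0$. Extend $\gamma$ in (4) continuously to the real line by constants, and put $\gamma_I=\sup_I\gamma$. Choose a fixed $g$ as in (19) with
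$$h_0g\ge(1+\epsilon)\gamma\ \text{ everywhere},\qquad h_0g=(1+2\epsilon)\gamma_I\ \text{ on }I.$$
Use the curves $\mathcal C$ with $\eta=h_0$. Condition 1 gives, uniformly on $\mathcal C$,
$$n^{-1}\mathrm{tr}|D_z|^2\le\frac{\gamma(\mathrm{Re}\,z)}{|\mathrm{Im}\,z|}+o(1)\le\frac1{1+\epsilon}+o(1).\tag{22}$$

We show that (22) also holds for $\Sigma'$. Let $\psi$ have bounded bandwidth and bounded $L^2$ norm, and apply (20) to $\psi\{(\cdot-x)/h_0\}$. The trace statistic has variance $O(1/n)$. So the sums $\sum_i\psi\{(\lambda_i-x)/h_0\}$ for $\Sigma$ and $\Sigma'$ differ by $o(rh_0)$, uniformly in $x$ and $\psi$.

Convolution with a band-limited approximate identity approximates $v\mapsto(v^2+y^2)^{-1}$ in the norm $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|\cdot|$, uniformly for $y$ in the range of $g$. By $h_0$-regularity, the sums $\sum_i|z-\lambda_i|^{-2}$ for $\Sigma$ and $\Sigma'$ thus differ by $o(r/h_0)=o(n)$ on $\mathcal C$.

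For bounded $z$, replacing $\lambda_i^2$ by $(\mathrm{Re}\,z)^2$ in the numerators of $\mathrm{tr}|D_z|^2$ changes it by $O(r\log n)=o(n)$. For $z$ at distance at least one from the spectrum, the trace is $O(r)$. This proves (22) for $\Sigma'$.

Take
$$M=\left\lfloor\frac{(1-3\epsilon)|I|\log r}{4\pi\gamma_I}\right\rfloor.$$
For the function $\varphi$ of Step 2, Parseval's identity on $I$ and the decay of $\chi$ outside $I$ give
$$\int_{\mathcal C}|\varphi|^2|dz|\le C\exp\{4\pi M(1+2\epsilon)\gamma_I/|I|\}\le Cr^{1-\epsilon}.$$

For $1\le k\le\log^2n$, (22) shows that the ratio in (19) is bounded by a constant below one. Since $n\eta=r$, these orders contribute total variance $O(r^{-\epsilon})$. By (20), the larger orders contribute at most $n^Ce^{-\log^2n}$. By (16), $V_0=O(n^{-1}\log n)$. Hence (21) fails, and
$$u_I'\ge\{(1-3\epsilon)^2-o(1)\}\frac{p\,|I|\log r}{4\pi\gamma_I}.$$

Sum this over a fixed partition of $[\lambda_-,\lambda_+]$ into intervals. Then refine the partition and let $\epsilon\to0$. This gives $\liminf u(\theta')/K_n\ge1$ along the subsequence, which proves Theorem 3(b). ∎
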